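# A Time–Space Tradeoff for Concept Diagrams and Implication Bases over Arbitrary Semilattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For objects described by elements of an arbitrary semilattice, the Hasse diagram of the concept lattice $L$, with the lists of upper and lower neighbours of each concept, can be constructed in time and space linear in $|L|$ [Kuznetsov 1999]. We show that the product of these bounds is essentially optimal. For every $\varepsilon>0$ there are inputs on which any algorithm with running time $T$, working memory $S$, and write-only output has $TS\ge |L|^{2-\varepsilon}$. The semilattices are specified by read-only tables of exponential size, but their operations take time polynomial in the number of objects. The same bound holds for listing the most specific hypotheses that apply to an example and for the Duquenne–Guigues basis of the closure operator. For all these problems we give algorithms whose number of semilattice operations matches the bound, up to the $\varepsilon$ in the exponent, from polynomial to linear memory.

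## 1 Introduction

In this paper we determine how much memory is needed to construct the diagram of a concept lattice quickly. In [Kuznetsov 1999] a model of learning from positive and negative examples was carried over from binary contexts to semilattices, in particular to graphs with partially ordered labels. Such data were later called pattern structures [Ganter 2001]. Theorem 2 of [Kuznetsov 1999] produces both neighbour lists of every concept in time linear in $|L|$, where earlier bounds were quadratic. The algorithm keeps the whole lattice in memory, as do those of [Nourine 1999] and [Balcázar 2011].

For binary contexts this memory is unnecessary. Concepts can be generated in polynomial space, and the neighbour procedure of [Lindig 2000] can be applied to the context and to its transpose. We prove that for semilattices it is necessary: linear time requires memory $|L|^{1-\varepsilon}$, and polynomial memory requires time $|L|^{2-\varepsilon}$. The result uses no complexity assumption and covers randomized algorithms. It remains true if only the number of lower neighbours of each concept is required, with the concepts in any order.

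The same construction applies to implications. The standard algorithms for the Duquenne–Guigues basis [Ganter 1984], [Janostik 2021] store all implications found so far. The basis cannot be computed in output-polynomial time unless P = NP [Babin 2026], but this says nothing about the memory of algorithms whose cost is measured by $|L|$. Compact representations of lattices are studied in [Munro 2020]. We know of no earlier lower bound that relates time to memory for the problems considered here.

Our main step is to encode an arbitrary function on $N$ points in a lattice with $O(\log N)$ objects and at most $N^{1+\varepsilon}$ concepts, so that a closure reveals at most one value of the function. We then use the quadratic time–space bound for listing the values that a function omits. That bound is due to [McKay 2019] and rests on the method of [Borodin 1982] and [Beame 1991]. We include a proof of the version we need.

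## 2 Diagrams, Hypotheses, and Implications over a Semilattice

**Definition 1.** Let $(D,\sqcap)$ be a semilattice with a greatest element, and write $d\sqsubseteq e$ if $d\sqcap e=d$. Each object $g$ of a finite set $G$ has a description $\delta(g)\in D$. For $A\subseteq G$, let $A'$ be the meet of the descriptions of its objects, and put
$$A''=\{g\in G: A'\sqsubseteq\delta(g)\}.$$
A set with $A''=A$ is *closed*, or an *extent*. We identify concepts with their extents and order the set $L$ of extents by inclusion. The *lower neighbours* of $X\in L$ are the maximal extents properly contained in $X$. *Upper neighbours* are defined dually. ◇

**Definition 2.** Let $G$ consist of positive examples, and let negative examples and an undefined example $\tau$ also have descriptions. An extent $X$ is a *hypothesis* if $|X|\ge2$ and $X'\not\sqsubseteq\delta(h)$ for every negative example $h$. It *applies* to $\tau$ if $X'\sqsubseteq\delta(\tau)$. The inclusion-minimal hypotheses that apply to $\tau$ are called *most specific*. ◇

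**Definition 3.** A set $Q\subseteq G$ is *quasi-closed* if $Q\cap C$ is an extent for every extent $C\not\supseteq Q$. A set is *pseudo-closed* if it is minimal among the non-closed quasi-closed sets with the same closure. The implications $P\to P''$ with $P$ pseudo-closed form the *Duquenne–Guigues basis* of the operator $''$; see [Guigues 1986] and [Wild 2017, Sections 3.1–3.2]. ◇

We consider four problems. In each, the records may be printed in any order.

1. For each extent, print a record containing it and the lists of its upper and lower neighbours. These are the lists Fr and To of [Kuznetsov 1999].
2. Print each extent with the number of its lower neighbours.
3. Print the most specific hypotheses that apply to $\tau$.
4. Print the pseudo-closed sets.

Let $n$ be the total number of examples. As in [Kuznetsov 1999], $\alpha$ and $\beta$ are the costs of $\sqcap$ and $\sqsubseteq$, and $\gamma$ is the size of an element of $D$. The input is read-only and the output is write-only. An algorithm has *memory* $S\ge1$ if it has at most $2^S$ configurations, including the elements of $D$ that it stores.

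In our examples the semilattice is specified by a table. An operation $\sqcap$, or even a whole closure $A''$, reads at most one entry, and a test $\sqsubseteq$ reads none. In the lower bounds the algorithm may read the table directly, and $T$ counts only the entries read. Thus a lower bound on $T$ is a lower bound on running time. For algorithms that use $D$ only through its operations, it is also a lower bound on the number of meets.

## 3 Encoding of a Function in a Concept Lattice

Fix integers $p\ge3$ and $m\ge1$, and put
$$s=p^2m,\quad k=pm,\quad r=k+2m,\quad a=2^p,\quad b=2^{p^2},\quad N=a^s=b^k=2^{ps}.$$
Note that $r\le s-2$. Let $F$ be the field with $b$ elements, and write $[j]=\{1,\dots,j\}$. We need a code, which is supplied by the usual argument of [Varshamov 1957].

**Lemma 1.** *With probability at least $1-2^{-s}$, a random linear map $c:F^k\to F^s$ has the following property: for $u\ne v$, the words $c(u)$ and $c(v)$ agree in fewer than $r$ positions.*

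*Proof.* The image of a given nonzero vector vanishes on $r$ given positions with probability $b^{-r}$. The union bound gives $b^k2^sb^{-r}=2^{-s}$. ◇

Fix such a map $c$. The table is an arbitrary function $f:F^k\to[a]^s$. Its domain and codomain both have $N$ elements. A word $x\in[a]^s$ is *missing* if it is not a value of $f$.

**Definition 4.** Let $G=[s]\times[a]\times F$. The first coordinate of an object is its *position*. For $x\in[a]^s$, $I\subseteq[s]$, and $u\in F^k$ put
$$X_x(I)=\{(i,x_i,z): i\in I,\ z\in F\},\qquad X_x=X_x([s]),$$
$$Y_u=\{(i,f(u)_i,c(u)_i): i\in[s]\}.$$
The sets $X_x(I)$ are *blocks*. A subset of $G$ is *thin* if it has at most one object in each position, and *full* if it has at least one. The family $\mathcal C_f$ consists of

- (a) the set $G$ and all blocks;
- (b) all thin sets with fewer than $r$ objects, and all subsets of the sets $Y_u$.

With one more symbol $\tau$, put
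$$D_f=\{C\cup\{\tau\}:C\in\mathcal C_f\}\ \cup\ \{C\in\mathcal C_f: C\text{ is not full}\}.\quad ◇$$

The full members of $\mathcal C_f$ are $G$, the sets $X_x$, and the sets $Y_u$. Moreover, $Y_u\subseteq X_x$ iff $f(u)=x$. Small thin sets belong to $\mathcal C_f$ for every $f$, so they carry no information. A large thin set leaves at most one candidate for $u$.

**Example 1.** For illustration, disregard the relations between the parameters and take $s=3$, $r=a=b=2$, and $c(u_1,u_2)=(u_1,u_2,u_1+u_2)$. If $u=(1,0)$ and $f(u)=(1,2,1)$, then
$$Y_u=\{(1,1,1),(2,2,0),(3,1,1)\}.$$
The third coordinates of $\{(1,1,1),(2,2,0)\}$ and of $\{(1,2,1),(2,2,0)\}$ both point to $u$. The first set agrees with $f(u)$ and belongs to $\mathcal C_f$. The second does not, and the least member of $\mathcal C_f$ containing it is a block of four objects. ◇

**Lemma 2.** *The families $\mathcal C_f$ and $D_f$ are closed under intersection. The least member $\operatorname{cl}(A)$ of $D_f$ containing $A\subseteq G\cup\{\tau\}$ can be computed in time polynomial in $|G|$, reading at most one entry of $f$. Furthermore,*
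$$N\le|\mathcal C_f|\le|D_f|\le N^{1+6/p}.$$

*Proof.* The intersection of two blocks is a block, and every subset of a set of type (b) is of type (b). Hence $\mathcal C_f$ is closed under intersection. So is $D_f$, because a subset of a non-full set is not full.

Let $A\subseteq G$. If $A$ lies in no block, the only member of $\mathcal C_f$ containing it is $G$. Otherwise the least such member is $A$ itself if $A$ is of type (b), and the least block containing $A$ if it is not. The table is therefore needed only when $A$ is thin and $|A|\ge r$. In this case the third coordinates of $A$ give linear equations for $u$, which have at most one solution by Lemma 1. If there is one, we read $f(u)$ and test whether $A\subseteq Y_u$.

For $A\subseteq G\cup\{\tau\}$, take the least $C\in\mathcal C_f$ containing $A\cap G$, and add $\tau$ if $\tau\in A$ or $C$ is full. This gives $\operatorname{cl}(A)$.

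There are $N$ sets $X_x$, at most $2^sN$ blocks, and at most $2^sN$ subsets of the sets $Y_u$. Since $a^r\le2^{2s}$ and $b^r=2^{2s}N$, there are at most $2^s(ab)^r\le2^{5s}N$ thin sets with fewer than $r$ objects. Thus
$$|D_f|\le8\cdot2^{5s}N\le2^{6s}N=N^{1+6/p}.\quad ◇$$

**Definition 5.** Make $D_f$ a semilattice by putting $d\sqcap e=\operatorname{cl}(d\cup e)$, so that $d\sqsubseteq e$ iff $d\supseteq e$. Put $\delta(g)=\{g\}$ for $g\in G\cup\{\tau\}$. The *$(p,m)$-instances*, one for each $f$, are as follows.

- In Problems 1 and 2 the set of objects is $G$.
- In Problem 3 the positive examples form $G$, the undefined example is $\tau$, and there is one negative example, described by the least element $G\cup\{\tau\}$ of the semilattice.
- In Problem 4 the set of objects is $G\cup\{\tau\}$. ◇

In all cases $A'=\operatorname{cl}(A)$. Hence $L=\mathcal C_f$ in Problems 1–3, and $L=D_f$ in Problem 4. These instances also belong to the graph model of [Kuznetsov 1999]: take $D_f$ as the ordered set of labels and describe each example by a one-vertex graph.

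**Lemma 3.** *Let $x\in[a]^s$.*

*(i) The lower neighbours of $X_x$ in $\mathcal C_f$ are the $s$ blocks $X_x([s]\setminus\{i\})$ and the sets $Y_u$ with $f(u)=x$.*

*(ii) In Problem 3, $X_x$ is a most specific hypothesis iff $x$ is missing.*

*(iii) In Problem 4, $X_x$ is pseudo-closed iff $x$ is missing.*

*Proof.* (i) A non-full subset of $X_x$ lies in one of the listed blocks. A full member of $\mathcal C_f$ properly contained in $X_x$ is a set $Y_u$ with $f(u)=x$. The listed sets are pairwise incomparable, since the $Y_u$ are thin and full, whereas these blocks are neither.

(ii) The negative example excludes only the extent $G$. For an extent $X$, we have $X'\sqsubseteq\{\tau\}$ iff $X$ is full. Thus the hypotheses that apply to $\tau$ are exactly the sets $X_x$ and $Y_u$, and the claim follows.

(iii) Suppose $x=f(u)$. The extent $Y_u\cup\{\tau\}$ does not contain $X_x$ and meets it in $Y_u\notin D_f$. So $X_x$ is not quasi-closed.

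Suppose $x$ is missing. Every member of $\mathcal C_f$ properly contained in $X_x$ is then non-full and belongs to $D_f$. Hence $X_x$ is quasi-closed. It is not closed, since its closure contains $\tau$.

Let $Q\subseteq X_x$ be quasi-closed with the same closure. Then $Q$ is full, since otherwise it lies in a closed non-full block. Therefore
$$Q_i=Q\cap X_x([s]\setminus\{i\})$$
is closed for every $i$. It occupies $s-1\ge r$ positions, so it is either the whole block $X_x([s]\setminus\{i\})$ or a subset of some $Y_{u_i}$. Any two of the sets $Q_i$ coincide on $s-2$ positions, so the same alternative holds for all $i$.

In the second alternative, any two words $c(u_i)$ agree in at least $s-2\ge r$ positions. All $u_i$ then equal one $u$, so $Q=Y_u$ and $f(u)=x$, a contradiction. Thus the first alternative holds and $Q=X_x$. ◇

## 4 Algorithms and Complexity

We begin with the lower bounds.

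**Lemma 4.** *Let $f$ be uniformly random.*

*(i) For a deterministic procedure that reads at most $N/2$ entries, the probability that it names $t$ distinct words and all of them are missing is at most $e^{-t/2}$.*

*(ii) Among $q$ fixed words, at least $q/5$ are missing with probability at least $1-100/q$.*

*Proof.* (i) Condition on the entries read. The named words are then fixed, and at least $N/2$ entries remain independent and uniform. They avoid these words with probability at most $(1-t/N)^{N/2}\le e^{-t/2}$.

(ii) A word is missing with probability $(1-1/N)^N\ge1/4$. Two such events are negatively correlated, because $1-2/N\le(1-1/N)^2$. The count thus has mean at least $q/4$ and variance at most $q/4$. Apply Chebyshev's inequality. ◇

**Theorem 1.** *Let $\varepsilon>0$, fix $p\ge\max(3,13/\varepsilon)$, and let $m$ be sufficiently large. The $(p,m)$-instances have $2^{\Omega(n)}$ concepts, with a constant depending on $p$, and $\alpha,\beta,\gamma$ are polynomial in $n$. Suppose that an algorithm solves one of Problems 1–4 on each of these instances with probability at least $2/3$, using memory $S$ and reading at most $T$ entries. Then*
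$$TS\ge|L|^{2-\varepsilon},$$
*where $|L|$ is the largest number of concepts in these instances.*

*Proof.* The assertions about the instances follow from Lemma 2, since $n\le sab+2$ and $N=2^{ps}$.

Pass the output through a filter. In Problems 1 and 2 the filter prints $x$ when it sees that $X_x$ has exactly $s$ lower neighbours. In Problems 3 and 4 it prints $x$ when it sees $X_x$. It does not read the table. By Lemma 3 we obtain an algorithm that prints exactly the missing words with probability at least $2/3$. Its memory is $S_1=S+n^{O(1)}$, and we may take $S_1$ to be an integer with $S_1\ge\log_2N$. We show that
$$TS_1\ge N^2/120.\tag{1}$$

First, $T>N/2$. Otherwise, by Lemma 4(ii), the algorithm would find $\lceil N/5\rceil$ missing words of a random $f$ with probability at least $2/3-100/N$. After fixing its coins, this contradicts Lemma 4(i).

We may also assume $T\le N^2/2$. Divide the run into $J=\lceil2T/N\rceil$ stages, each reading at most $N/2$ entries. Then $J\le\min(N,4T/N)$. Let each stage draw on its own sequence of coins, and fix these sequences so that the algorithm is correct for at least $2/3$ of all $f$.

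Put $t=6S_1$. Each choice of a stage and a configuration defines a deterministic procedure: run that stage from that configuration, and name the first $t$ distinct words printed, if there are so many. By Lemma 4(i), the probability that at least one of these procedures names $t$ missing words is at most
$$N2^{S_1}e^{-3S_1}\le2^{-2S_1}\le N^{-2}.$$
Together with Lemma 4(ii), this gives an $f$ for which the algorithm is correct, at least $N/5$ words are missing, and every stage prints fewer than $t$ distinct words. Hence
$$N/5\le Jt\le 24TS_1/N,$$
which is (1).

Finally, Lemma 2 gives $N^2\ge|L|^{2-12/p}$, and $n=O(\log|L|)$. For large $m$ we obtain
$$TS\ge N^2/n^{O(1)}\ge|L|^{2-13/p}.\quad ◇$$

One purpose of the diagram is browsing. One might hope to replace it by a small index and recompute neighbours on request. The next result, an analogue of the bound for function inversion in [Yao 1990], shows that polynomial-time browsing needs an index of almost linear size.

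**Theorem 2.** *Take the instances of Problem 2 with $\varepsilon,p,m,|L|$ as in Theorem 1. Let an index of $S$ bits be computed from $f$ with unlimited resources. Suppose that a deterministic procedure, given the index and an extent, returns the number of its lower neighbours, and reads at most $T$ entries whenever this number is at most $n$. Then*
$$(S+1)(T+1)\ge|L|^{1-\varepsilon}.$$

*Proof.* Put $t=6(S+20)$ and $q=5t\ge600$. Suppose that $q(T+1)\le N/2$, and fix $q$ words $x$.

For each possible index consider the following procedure. It queries the corresponding sets $X_x$, abandons any query that tries to read more than $T$ entries, and names the first $t$ words for which the answer is $s$. It reads at most $N/2$ entries.

With the true index, the answer $s$ is obtained exactly for the missing words. By Lemma 4(ii), with probability at least $5/6$ one of the $2^S$ procedures therefore names $t$ missing words. By Lemma 4(i), this probability is at most $2^Se^{-t/2}<1/2$, a contradiction. Hence $(S+20)(T+1)>N/60$, and Lemma 2 completes the proof. ◇

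We now show that the tradeoff of Theorem 1 is attained. In Algorithms 1 and 2 the semilattice is arbitrary, and an integer $W\ge1$ controls the memory.

A *seed* is a pair $(C,g)$ with $C\in L$ and $g\notin C$. In set-theoretic expressions it stands for $C\cup\{g\}$. There are at most $n|L|$ seeds. A *pass* runs the Close-by-One algorithm [Kuznetsov 1999], keeping only the current branch, and generates all seeds with their closures in a fixed order. It takes $O(n|L|)$ meets and $O(n^2|L|)$ tests, and stores $O(n)$ elements of $D$ and $O(n^2)$ further bits.

The upper neighbours of $C$ are the minimal sets among the $(C\cup\{g\})''$. So a pass also generates every *arc* $(X,C)$, where $C$ is a lower neighbour of $X$. We sort the arcs by repeated selection, as in [Munro 1980].

**Algorithm 1.**

**Step 0.** Print the record of the least extent $\emptyset''$.

**Step 1.** Make a pass, keeping the $W$ lexicographically least arcs that follow the last arc printed. In the first pass all arcs are eligible.

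**Step 2.** Print these arcs in order. Whenever the first component $X$ changes, open the record of $X$ and compute and print its upper neighbours.

**Step 3.** If $W$ arcs were found, return to Step 1. Otherwise halt. ◇

For Problem 4 we use the standard quasi-closure [Wild 2017, Section 3.1], computed from seeds. For $A\supseteq\emptyset''$, its *saturation* $A^\bullet$ is obtained by repeatedly adding $B''$ for every seed $B$ that lies in the current set and has $B''\ne A''$. This takes at most $n+1$ passes. A *seed of* $P$ is a seed $B\subseteq P$ with $B''=P''$.

**Lemma 5.** *Every saturation is quasi-closed. A non-closed quasi-closed set $P\supseteq\emptyset''$ has a seed, and it is pseudo-closed iff $B^\bullet=P$ for every seed $B$ of $P$. The only other possible pseudo-closed set is $\emptyset$, which is pseudo-closed iff it is not closed.*

*Proof.* Suppose that $C\not\supseteq A^\bullet$ is an extent and $A^\bullet\cap C$ is not. Take a maximal extent inside $A^\bullet\cap C$ and add one more object of this intersection. The resulting seed $B$ has $B''\subseteq C$, so $B''\ne A''$. Hence $B''\subseteq A^\bullet\cap C$, contrary to maximality.

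Let $Q\supseteq\emptyset''$ be quasi-closed. If $B\subseteq Q$ and $B''\ne Q''$, then $Q\cap B''$ is an extent containing $B$, so $B''\subseteq Q$. This has two consequences. First, $B^\bullet\subseteq Q$ for every seed $B$ of $Q$. Second, if $Q$ is not closed, a maximal extent inside $Q$, with one more object of $Q$, is a seed of $Q$.

By Definition 3, every quasi-closed set contains $\emptyset''$ or is contained in it. Since $\emptyset$ is quasi-closed, this gives the last assertion.

If $P$ is pseudo-closed, minimality gives $B^\bullet=P$ for each of its seeds. Otherwise there is a quasi-closed $Q\subsetneq P$ with $Q''=P''\ne\emptyset''$. Then $Q$ contains $\emptyset''$ and is not closed. A seed $B$ of $Q$ is a seed of $P$, and $B^\bullet\subseteq Q\ne P$. ◇

With each seed $A$ we associate a *task*. Its first move computes $P=A^\bullet$ and stops if $P$ is closed or $A$ is not the first seed of $P$. Each later move saturates the next seed of $P$ and stops if the result differs from $P$. If no next seed exists, the move prints $P$ and stops. By Lemma 5, the tasks print every pseudo-closed set containing $\emptyset''$ exactly once, and nothing else.

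**Algorithm 2.**

**Step 0.** Print $\emptyset$ if it is not closed. The pool of tasks is empty.

**Step 1.** Add new tasks to the pool, in the order of their seeds, until it has $W$ tasks or none remain. Make the first moves of the new tasks and remove those that stop.

**Step 2.** If the pool has $j\ge1$ tasks, fetch up to $\lfloor W/j\rfloor$ next seeds for each. Saturate all these seeds in common passes. Carry out the corresponding moves in order, and remove tasks when they stop.

**Step 3.** If any task is unfinished or not yet started, return to Step 1. Otherwise halt. ◇

**Theorem 3.** *For every semilattice and every $W\ge1$, each of Problems 1–4 can be solved deterministically with*
$$n^{O(1)}\bigl(|L|+|L|^2/W\bigr)$$
*operations $\sqcap$ and $\sqsubseteq$, storing $O(n)$ elements of $D$ and $n^{O(1)}W$ further bits. In Problems 1–3 the rest of the running time obeys the same bound.*

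*Proof.* Algorithm 1 makes at most $n|L|/W+1$ passes. With the selected arcs kept in a balanced tree, each arc is handled in time polynomial in $n$. This settles Problems 1 and 2.

If two hypotheses $Z\subset X$ apply to $\tau$, then every extent between them is a hypothesis that applies to $\tau$. Thus an applicable hypothesis is most specific iff none of its lower neighbours is an applicable hypothesis. Problem 3 is solved by filtering the output of Algorithm 1, with $O(n)$ operations per arc or extent.

Consider Algorithm 2. Any move of a task other than its first or last saturates a seed $B$ with $B^\bullet=P$. This seed determines $P$, and $P$ determines the task through its first seed. So there are at most $3n|L|$ moves in total.

A round of Steps 1–3 takes $O(n)$ passes and no other operations in $D$. A round that fills the pool makes at least $W$ moves. Once no new tasks remain, each round either halves the pool or makes at least $(j/2)\lfloor W/j\rfloor\ge W/4$ moves in the surviving tasks. The pool has at most $n2^n$ tasks, so it can be halved only $O(n)$ times. Hence there are $O(n|L|/W+n)$ rounds. Each task in the pool and each fetched seed occupies $O(n)$ bits. ◇

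The tables in Theorem 1 are exponentially large. For semilattices given by short programs, the construction gives a conditional result.

**Theorem 4.** *Let $\eta\ge0$. Suppose that an algorithm, given the descriptions and Boolean circuits for $\sqcap$ and $\sqsubseteq$, solves Problem 1 in polynomial space and in time $|L|^{1+\eta}$ times a polynomial in the input size. Then, for every $\varepsilon>0$, Subset Sum with $\ell$ numbers has a randomized polynomial-space algorithm with running time $2^{(1+\eta+\varepsilon)\ell/2}$ times a polynomial.*

*Proof.* Choose $p\ge3$ with $6(1+\eta)/p\le\varepsilon$, and the least $m$ with $N\ge2^{\lceil\ell/2\rceil+1}$. Then $N=O(2^{\ell/2})$.

Split the numbers into two halves, and encode each subset of either half by its own $u\in F^k$. The *value* of $u$ is the sum of the subset for the first half, and the target minus this sum for the second. A solution exists iff some value occurs in both halves.

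Choose $c$ at random. Let $f(u)$ be the image of the value of $u$ under a pairwise independent hash function into $[a]^s$. Map unused $u$ to a fixed word. When $c$ satisfies Lemma 1, Lemma 2 gives polynomial-size circuits for $D_f$. Run the assumed algorithm within the time and space allowed for $N^{1+6/p}$ concepts.

While the record of $X_x$ is printed, decode the used $u$ from its neighbours $Y_u$ and keep the first twelve distinct pairs (value, half). Accept if one value appears with both halves. Acceptance is always correct.

If a solution exists, the expected number of other values with the same hash as its value is at most one. With probability at least $5/6$ there are at most five of them, and then all pairs in that record are kept. By Lemma 3(i), we accept with probability at least $5/6-2^{-s}$. ◇

To our knowledge, the best polynomial-space bound for Subset Sum in terms of $\ell$ is $2^{0.86\ell}$ [Bansal 2018]. Any $\eta<0.7$ would improve it.

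## 5 Conclusion

Over arbitrary semilattices, the product of time and memory for constructing the diagram has exponent exactly two in the number of concepts. The algorithm of [Kuznetsov 1999] lies at one end of this tradeoff, and with polynomial memory the almost quadratic running time cannot be avoided. The same holds for the most specific hypotheses and, when semilattice operations are counted, for the Duquenne–Guigues basis. In the graph model our examples put all the difficulty into a large ordered set of labels. Whether the tradeoff persists for graphs over a small set of labels remains open.
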